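# Sharp limit bounds and optimal step sizes for stochastic approximation consensus over fixed digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete-time stochastic approximation consensus algorithm over a fixed digraph with a spanning tree. The communication noise is a martingale difference sequence with constant, nondegenerate covariance. For step sizes confined between $\alpha t^{-\gamma}$ and $\beta t^{-\gamma}$, $0<\gamma\le1$, we find the exact worst-case order of the mean square consensus error. Whenever this order is $t^{-\gamma}$, we also find the best possible upper and lower limit bounds. We then allow arbitrary deterministic step sizes. From a non-consensus initial state, the mean square errors of the first $T$ iterations add up to at least $K^*\ln T-C$, where $K^*$ is explicit and $C$ does not depend on the step sizes. A step size $c^*/t$ attains this bound up to an additive constant. For i.i.d. noise with a finite third moment, we also find the smallest constant that any deterministic step-size sequence can achieve in the law of the iterated logarithm.

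**Keywords:** Consensus; Directed graph; Stochastic approximation; Optimal step size; Convergence rate; Law of the iterated logarithm

## 1. Introduction

When the nodes of a network exchange their states over noisy channels, a constant step size leaves a persistent disagreement. The stochastic approximation (SA) consensus algorithm removes it by letting the step size $a(t)$ decrease. Conditions for consensus are well established [2,3]. A designer also needs to know how fast the error decays and which step size makes it smallest.

Tang and Li [1] studied these questions for step sizes with $\alpha t^{-\gamma}\le a(t)\le\beta t^{-\gamma}$, $\gamma\in(1/2,1]$. Let $\mu$ be the smallest real part of a nonzero Laplacian eigenvalue. They proved the mean square rate $O(t^{-\gamma})$ for $\gamma<1$. For $\gamma=1$ they proved $O(t^{-1})$ if $\mu\alpha>1$, and $O(t^{-\mu\alpha+\varepsilon})$ otherwise. Their limit bounds require a balanced graph, and their sample path bounds require an undirected one. The continuous-time problem is treated in [4].

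More is known for regular step sizes such as $c/t$. Asymptotic normality of consensus algorithms was proved in [5,6]. General SA theory gives the limiting covariance, the threshold $2\mu c>1$ and the logarithmic factors caused by Jordan blocks; see Zhang [7]. It also gives laws of the iterated logarithm [7–9]. These results describe a given step size and do not compare it with arbitrary competitors.

Optimization over all step sizes goes back to the scalar problem of Dvoretzky [10]. For consensus, Chen et al. [11] showed that $1/t$ is the fastest possible order, without identifying the constant. For least squares, Ge et al. [12] gave instances with condition number $\kappa$ on which every stable step-size sequence loses a factor $\Omega(\kappa/\log\kappa)$ infinitely often. The recent papers [13,14] optimize the error at one prescribed final time in power-law regression models, by variational and optimal control methods. Like [13], we use the accumulated step size as the time variable, which is a standard device in SA.

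This paper treats any fixed digraph with a spanning tree, under noise with constant nondegenerate covariance. It makes three contributions.

- For the step-size class of [1], extended to $\gamma\in(0,1]$, we give the exact worst-case order. When $\gamma<1$, or $\gamma=1$ and $2\mu\alpha>1$, we give the best possible limit bounds. For undirected graphs and $\gamma=1$, the worst case is a profile with a single switch between $\beta/t$ and $\alpha/t$.
- We prove a lower bound on the accumulated mean square error from a non-consensus initial state. It holds for every deterministic step-size sequence and every horizon, with a uniform remainder, and $c^*/t$ matches it up to an additive constant. In particular, no sequence has a smaller value of $\limsup_t tE\|\delta(t)\|^2$, where $\delta(t)$ is the consensus error.
- For i.i.d. noise with a finite third moment, we determine the smallest almost sure value of $\limsup_t t\|\delta(t)\|^2/(2\ln\ln t)$ over all deterministic step-size sequences.

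The behavior of the particular sequences $c/t$ and $ct^{-\gamma}$ is classical, and we rederive it only for completeness. To our knowledge, the extremal bounds over the whole class and the two optimality theorems are new. The latter need no monotonicity, decay or stability condition on the step sizes, and no symmetry of the Laplacian.

Section 2 sets up the model and Section 3 states the results. Section 4 evaluates them on two networks, and Section 5 concludes. The proofs are in the Appendix.

We write $\|\cdot\|$ for the 2-norm, $\mathbf 1$ for the all-ones vector, and $\lambda_{\max}$ for the largest eigenvalue. The notation $M\succ0$ means that $M$ is symmetric positive definite. The letter $C$ denotes positive constants that may change from line to line.

## 2. Problem formulation

Let $\mathcal G$ be a digraph on $N\ge2$ nodes with weights $a_{ij}\ge0$, where $a_{ij}>0$ means that node $i$ receives the state of node $j$. Let $L$ be its Laplacian matrix. The algorithm is

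$$x_i(t+1)=x_i(t)+a(t)\sum_j a_{ij}\big(x_j(t)+\omega_{ji}(t)-x_i(t)\big),\qquad t\ge0. \tag{1}$$

The initial state and the step sizes $a(t)>0$ are deterministic. Stack the states in $X(t)$ and the noises in $W(t)$. Then (1) reads $X(t+1)=(I-a(t)L)X(t)+a(t)\Sigma_{\mathcal G}W(t)$, where the $i$th entry of $\Sigma_{\mathcal G}W(t)$ is $\sum_ja_{ij}\omega_{ji}(t)$.

Suppose that $\mathcal G$ has a spanning tree. Then zero is a simple eigenvalue of $L$, and the other eigenvalues have positive real parts. Let $\mu$ be the smallest of these real parts. Let $m$ be the largest size of a Jordan block whose eigenvalue has real part $\mu$. With $\pi^TL=0$, $\pi^T\mathbf 1=1$ and $J=\mathbf 1\pi^T$, put

$$\delta(t)=(I-J)X(t),\qquad V(t)=E\|\delta(t)\|^2 .$$

Let the columns of $\Psi$ be an orthonormal basis of the $L$-invariant subspace $\{x:\pi^Tx=0\}$. Define $\eta=\Psi^T\delta$, $\tilde L=\Psi^TL\Psi$ and $\xi=\Psi^T(I-J)\Sigma_{\mathcal G}W$. Then $\|\eta(t)\|=\|\delta(t)\|$ and

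$$\eta(t+1)=(I-a(t)\tilde L)\eta(t)+a(t)\xi(t). \tag{2}$$

The eigenvalues of $\tilde L$ are the nonzero eigenvalues of $L$.

## 3. Main results

We use the following assumptions.

1. **Topology.** (A1) $\mathcal G$ has a spanning tree.
2. **Step sizes.** (A2) There are $\gamma\in(0,1]$, $0<\alpha\le\beta$ and $T_0\ge1$ such that $\alpha t^{-\gamma}\le a(t)\le\beta t^{-\gamma}$ for $t\ge T_0$.
3. **Noises.**
   - (A3a) $W(t)$ is a square integrable martingale difference sequence, and $Q=E[\xi(t)\xi(t)^T]$ is constant and positive definite.
   - (A3b) In addition to (A3a), the $W(t)$ are i.i.d. and $E\|W(t)\|^3<\infty$.

The condition $Q\succ0$ holds if the noises on the edges are uncorrelated with positive variances. Indeed, at most one node receives no noise, and a vector orthogonal to $\mathbf 1$ and supported on one node is zero.

The graph and the noise enter the mean square results through

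$$h(r)=\operatorname{tr}\big(e^{-\tilde Lr}Qe^{-\tilde L^Tr}\big),\qquad H=\int_0^\infty h(r)\,dr .$$

For $c>1/(2\mu)$ define

$$P(c)=c\int_0^\infty e^{r/c}e^{-\tilde Lr}Qe^{-\tilde L^Tr}dr,\qquad K(c)=\operatorname{tr}P(c)=c\int_0^\infty e^{r/c}h(r)\,dr. \tag{3}$$

The matrix $P(c)$ solves the Lyapunov equation $(c\tilde L-I/2)P+P(c\tilde L-I/2)^T=c^2Q$.

Since $c\mapsto ce^{r/c}$ is strictly convex for $r>0$, the function $K(c)$ is strictly convex and $\lambda_{\max}(P(c))$ is convex. By Lemma A.1(i), both tend to infinity at the ends of $(1/(2\mu),\infty)$. We can therefore set

$$K^*=\min_cK(c)=K(c^*),\qquad \Lambda^*=\min_c\lambda_{\max}(P(c))=\lambda_{\max}(P(c^\circ)).$$

When we write $a(t)=ct^{-\gamma}$, the value $a(0)>0$ is arbitrary.

### 3.1. Mean square convergence

We begin with the class (A2). If $2\mu\alpha>1$, let $K_-$ and $K_+$ be the infimum and supremum of

$$\mathcal K[b]=\int_0^\infty h(r)\,b(r)\exp\Big(\int_0^r\frac{dv}{b(v)}\Big)dr$$

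over measurable profiles $b:[0,\infty)\to[\alpha,\beta]$. Both are finite and positive. A constant profile $b\equiv c$ gives $\mathcal K[b]=K(c)$.

**Theorem 3.1.** *Assume (A1), (A2) and (A3a).*

*(i) If $\gamma<1$, then*
$$\alpha H\le\liminf_{t\to\infty}t^\gamma V(t)\le\limsup_{t\to\infty}t^\gamma V(t)\le\beta H .$$
*The two bounds are attained by $a(t)=\alpha t^{-\gamma}$ and $a(t)=\beta t^{-\gamma}$, respectively.*

*(ii) If $\gamma=1$ and $2\mu\alpha>1$, then*
$$K_-\le\liminf_{t\to\infty}tV(t)\le\limsup_{t\to\infty}tV(t)\le K_+ .$$
*Some sequence satisfying (A2) attains both bounds.*

*(iii) If $\gamma=1$ and $2\mu\alpha\le1$, then*
$$V(t)=\begin{cases}O\big(t^{-1}(\ln t)^{2m-1}\big),&2\mu\alpha=1,\\ O\big(t^{-2\mu\alpha}(\ln t)^{2m-2}\big),&2\mu\alpha<1.\end{cases}$$
*These orders are exact for $a(t)=\alpha/t$.*

**Remark 3.1.** In [1] the noise is only assumed to have bounded second moments. In that case $E[\xi(t)\xi(t)^T]$ is bounded by a multiple $\bar Q$ of the identity. Since $V(t)$ is monotone in each noise covariance, all upper bounds of Theorem 3.1 hold with $\bar Q$ in place of $Q$. So under the hypotheses of [1, Theorem 3.1], the threshold for the rate $t^{-1}$ is halved, and the exponent below the threshold is doubled.

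For undirected graphs, the variational problem for $K_+$ can be solved.

**Theorem 3.2.** *Assume (A1) and (A3a), and let $L$ be symmetric. Let $\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $\tilde L$, with orthonormal eigenvectors $v_i$. Put $q_i=v_i^TQv_i$ and $\phi_i(c)=c^2/(2\lambda_ic-1)$. If $2\lambda_2\alpha>1$, then*

$$K_+=\max_{0\le\rho\le\infty}\ \sum_{i=2}^Nq_i\Big[\phi_i(\beta)+\big(\phi_i(\alpha)-\phi_i(\beta)\big)e^{-(2\lambda_i-1/\beta)\rho}\Big]. \tag{4}$$

**Remark 3.2.** Let $\mathcal G$ be balanced, and let $\hat\lambda_2$ and $\hat\lambda_N$ be the extreme nonzero eigenvalues of $(L+L^T)/2$. Differentiating $h$ gives $h(0)e^{-2\hat\lambda_Nr}\le h(r)\le h(0)e^{-2\hat\lambda_2r}$. For uncorrelated channels, $h(0)$ is at most the constant $C_1$ of [1].

Hence the bound in (i) is at most $C_1\beta/(2\hat\lambda_2)$, compared with $C_1\beta^2/(\hat\lambda_2\alpha)$ in [1, Theorem 3.2]. If $2\hat\lambda_2\alpha>1$, formula (4) applied to a single exponential gives
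$$K_+\le C_1\max_{c\in\{\alpha,\beta\}}\frac{c^2}{2\hat\lambda_2c-1}.$$
The corresponding bound in [1] is $C_1\beta^2/(\hat\lambda_2\alpha-1)$, and it needs $\hat\lambda_2\alpha>1$.

We now drop (A2).

**Theorem 3.3.** *Assume (A1), (A3a) and $\delta(0)\ne0$. There is a constant $C$, depending only on $\tilde L$, $Q$ and $\|\delta(0)\|$, such that every step-size sequence and every $T\ge0$ satisfy*

$$\sum_{t=0}^TV(t)\ge K^*\ln\frac1{V(T)}-C \tag{5}$$

*and*

$$\sum_{t=0}^TV(t)\ge K^*\ln(T+1)-C. \tag{6}$$

*For $a(t)=c^*/t$ we have $V(t)=K^*/t+O(t^{-1-\varepsilon})$ for some $\varepsilon>0$. Consequently,*

$$\inf_{\{a(t)\}}\sum_{t=0}^TV(t)=K^*\ln T+O(1),\qquad \min_{\{a(t)\}}\ \limsup_{t\to\infty}tV(t)=K^*. \tag{7}$$

**Remark 3.3.** Inequality (5) says that each reduction of the error by a factor $e$ costs $K^*$ in accumulated error, up to one overall constant. Because $C$ is uniform, (6) covers step sizes chosen with knowledge of $T$. By conditioning, it also covers random step sizes that are independent of the noise.

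The theorem gives the convergence time as well. Let $T_\epsilon=\sup\{t:V(t)>\epsilon\}$. Every sequence has $\limsup_{\epsilon\to0}\epsilon T_\epsilon\ge K^*$, and $c^*/t$ has $\epsilon T_\epsilon\to K^*$.

**Remark 3.4.** In general the upper limit in (7) cannot be replaced by a lower limit. Take $1/(2\mu)<\alpha<c^*<\beta$ and the profile $1/b=1/c^*+\epsilon\varphi'$, with $\varphi$ smooth and compactly supported in $(0,\infty)$. The derivative of $\mathcal K[b]$ at $\epsilon=0$ is $c^*\int(2h+c^*h')e^{r/c^*}\varphi\,dr$. So $K_-<K^*$ unless $h$ is a single exponential. By Theorem 3.1(ii), irregular step sizes then beat $c^*/t$ by a fixed factor at infinitely many times. Theorem 3.3 shows that these gains are lost at other times.

### 3.2. Almost sure convergence

Along sample paths, the largest eigenvalue of $P(c)$ takes the place of its trace.

**Theorem 3.4.** *Assume (A1) and (A3b). For every initial state and every step-size sequence,*

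$$\limsup_{t\to\infty}\frac{t\,\|\delta(t)\|^2}{2\ln\ln t}\ge\Lambda^*\quad a.s. \tag{8}$$

*Equality holds almost surely for $a(t)=c^\circ/t$.*

**Remark 3.5.** The noise assumption here is stronger than that of [1, Theorem 3.5]. In return, the graph may be directed and the constant is optimal. If $L$ is symmetric and $Q=\sigma^2I$, then $c^\circ=1/\lambda_2$ and $\Lambda^*=\sigma^2/\lambda_2^2$. The mean square optimum $c^*$ depends on the whole spectrum, so the two optimal step sizes differ in general.

## 4. Numerical example

We evaluate the formulas on two networks from [1], with unit weights and independent standard Gaussian noises. No simulation is involved.

**Example 4.1.** Take the unbalanced digraph of [1, Example 4.1], with edges $2\to1$, $4\to2$, $2\to3$, $4\to3$, $1\to4$ and $2\to4$. Here $\pi^T=(1,2,0,1)/4$. The eigenvalue $2$ is triple, with Jordan blocks of sizes two and one, so $\mu=m=2$. A direct calculation gives
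$$h(r)=\big(\tfrac{21}4-r+3r^2\big)e^{-4r}.$$

For $a(t)=0.2/t$ we get $V(t)=\Theta(t^{-0.8}(\ln t)^2)$, while [1] gives $O(t^{-0.4+\varepsilon})$. For $a(t)=1/t$ we get $tV(t)\to67/36\approx1.861$. The optimum over all step sizes is $K^*\approx1.521$, attained at $c^*\approx0.579$.

**Example 4.2.** For the undirected ring with $N$ nodes, $Q=2I$ and $H=\sum_{i\ge2}1/\lambda_i=(N^2-1)/12$. With $a(t)=2(t+1)^{-0.98}$, Theorem 3.1(i) gives $t^{0.98}V(t)\to(N^2-1)/6$. This equals $2.5$ for $N=4$ and $8$ for $N=7$. The bounds in [1, Example 4.3] place these limits in $[1.5,3]$ and $[3.1563,15.9385]$.

For $N=4$ we have $c^*\approx0.476$ and $K^*\approx1.164$, while $c^\circ=\Lambda^*=1/2$.

## 5. Conclusions

For a fixed digraph with a spanning tree and constant nondegenerate noise covariance, we have obtained the sharp orders and limit bounds for the step-size class of [1]. We have also shown that a multiple of $1/t$ is optimal among all deterministic step sizes. This holds for the accumulated mean square error up to an additive constant, for the mean square upper limit, and, under (A3b), for the almost sure upper limit. Each optimum is found by minimizing a convex function of one variable, which requires knowledge of the graph and the noise covariance.

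The results do not cover node-dependent step sizes, step sizes adapted to the observed states, or switching graphs.

## Appendix

Put $\ell=\|\tilde L\|$ and

$$\tau_t=\sum_{j<t}a(j),\qquad \Phi(t,s)=\prod_{j=s}^{t-1}(I-a(j)\tilde L),\qquad g(t,s)=\operatorname{tr}\big(\Phi(t,s)Q\Phi(t,s)^T\big).$$

All these products commute with each other and with $\tilde L$. By (2) and the orthogonality of martingale differences, for $p\le t$,

$$V(t)=E\|\Phi(t,p)\eta(p)\|^2+V_p(t),\qquad V_p(t):=\sum_{s=p}^{t-1}a(s)^2g(t,s+1). \tag{A.1}$$

The two lemmas below and the proof of Theorem 3.1 use only that $-\tilde L$ is Hurwitz and $Q\succ0$. Given $M\succ0$, they therefore also apply to $M^{1/2}\eta$, which satisfies (2) with the matrices $M^{1/2}\tilde LM^{-1/2}$ and $M^{1/2}QM^{1/2}$. We call this the *$M$-weighted system*. It has the same $\mu$, and $K(c)$ becomes $\operatorname{tr}(MP(c))$.

**Lemma A.1.** *(i) Both $h(r)$ and $\|e^{-\tilde Lr}\|^2$ lie between positive multiples of $(1+r)^{2m-2}e^{-2\mu r}$ for $r\ge0$. Moreover, $h(r+s)\le\|e^{-\tilde Ls}\|^2h(r)$.*

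*(ii) Let $0\le a(j)\le1/(2\ell)$ for $s\le j<t$. Then $\|\Phi(t,s)^{\pm1}\|\le e^{2\ell(\tau_t-\tau_s)}$, and for every $r\ge0$,*

$$\Big|\ln\frac{g(t,s)}{h(r)}\Big|\le2\ell^2\sum_{j=s}^{t-1}a(j)^2+2\ell\,|\tau_t-\tau_s-r|. \tag{A.2}$$

*(iii) If in addition $\tau_t-\tau_s\le2$, then with $\kappa=e^{-8\ell}$ we have $V(t)\ge\kappa V(s)$, $V_p(t)\ge\kappa V_p(s)$ for $p\le s$, and*

$$V_s(t)\ge\kappa h(0)\sum_{j=s}^{t-1}a(j)^2\ge\kappa h(0)\frac{(\tau_t-\tau_s)^2}{t-s}.$$

**Proof.** Part (i) follows from the Jordan form and $Q\succ0$.

For $a\ell\le1/2$, the power series of the logarithm gives $\|\log(I-a\tilde L)+a\tilde L\|\le a^2\ell^2$. Hence $\Phi(t,s)=e^\Delta e^{-\tilde Lr}$, where $2\|\Delta\|$ is at most the right side of (A.2). This proves (A.2), and the choice $r=0$ gives the norm bound.

Part (iii) follows from that norm bound, (A.1) and the Cauchy–Schwarz inequality. ∎

The next lemma is the main step in Theorems 3.3 and 3.4. It allows zero step sizes.

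**Lemma A.2.** *There are constants $0<\bar a\le\min\{1,1/(2\ell)\}$ and $C$, depending only on $\tilde L$ and $Q$, with the following property. Suppose that $0\le a(t)\le\bar a$ for $p\le t<T$ and that $\tau_T-\tau_p\ge1$. Let $q$ be the first index with $\tau_q-\tau_p\ge1$. Then*

$$\sum_{t=q}^TV_p(t)\ge K^*\ln\frac1{(q-p)V_p(T)}-C. \tag{A.3}$$

**Proof.** Write $c=c^*$, $n=q-p$ and $k_j=\int_0^\infty r^jh(r)e^{r/c}dr$. The equation $K'(c)=0$ gives

$$k_0=k_1/c,\qquad K^*=k_1. \tag{A.4}$$

Note that $k_0>H$. Define
$$B_1=2\ell^2+2\ell,\qquad B_2=\int_0^\infty\|e^{-\tilde Ls}\|^2ds,\qquad D=\frac{B_1(2k_0+k_1)+1}{k_0-H},$$
and take $\bar a=\min\{1,1/(2\ell),1/(D^2k_0)\}$.

*Step 1: an integral lower bound.* We have $1\le\tau_q-\tau_p\le2$, so $\sum_{s=p}^{q-1}a(s)^2\ge1/n$. For $p\le s<q\le t$, Lemma A.1(ii) gives $g(t,s+1)\ge\kappa g(t,q)$. Thus

$$V_p(t)\ge\frac\kappa n\,g(t,q)+V_q(t),\qquad q\le t\le T. \tag{A.5}$$

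If $\tau_T=\tau_q$, then $nV_p(T)\ge\kappa h(0)$ and (A.3) is immediate. Otherwise, shift $\tau$ so that $\tau_q=0$, and put $U=\tau_T>0$. Define

$$A(u)=a(t),\quad v(u)=V_p(t+1)\qquad\text{for }\tau_t\le u<\tau_{t+1},\ q\le t<T.$$

For $u<0$ set $A(u)=A_0:=\min\{\bar a,\kappa/B_2\}/n$. Then $A$ takes finitely many values, all in $(0,\bar a]$. Let

$$\rho(u,r)=B_1\Big(A(u)+A(u-r)+\int_{u-r}^uA\Big).$$

We claim that

$$v(u)\ge\int_0^\infty h(r)A(u-r)e^{-\rho(u,r)}dr,\qquad0\le u<U. \tag{A.6}$$

Let $u\in[\tau_t,\tau_{t+1})$. If $r\le u$ and $u-r\in[\tau_s,\tau_{s+1})$, then
$$|\tau_{t+1}-\tau_{s+1}-r|\le A(u)+A(u-r),\qquad\sum_{j=s+1}^ta(j)^2\le A(u)+\int_{u-r}^uA .$$
So (A.2) gives $h(r)e^{-\rho(u,r)}\le g(t+1,s+1)$. The values of $r$ belonging to a given $s$ have measure at most $a(s)$. Hence the part $r\le u$ of the integral is at most $V_q(t+1)$.

For $r>u$ we have $\rho(u,r)\ge\rho_0:=B_1(A(u)+\int_0^uA)$. Also $\int_u^\infty h\le B_2h(u)$ by Lemma A.1(i), and $h(u)e^{-\rho_0}\le g(t+1,q)$ by (A.2). So this part is at most $A_0B_2\,g(t+1,q)\le(\kappa/n)g(t+1,q)$. Now (A.5) gives (A.6).

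*Step 2: a telescoping bound.* Put $z=-\ln A$. Apply the inequality $x\ge y(1+\ln x-\ln y)$ with
$$y=e^{r/c},\qquad x=(1+DA(u))\frac{A(u-r)}{A(u)}e^{-\rho(u,r)} .$$
This gives

$$\frac{A(u-r)}{A(u)}e^{-\rho}\ge e^{r/c}\Big[1-\frac rc+z(u)-z(u-r)+\ln(1+DA(u))-\rho\Big]-DA(u-r). \tag{A.7}$$

Multiply by $h(r)$ and integrate over $r>0$ and $0<u<U$. All integrals converge absolutely. By (A.6), the left side is at most
$$\int_0^U\frac{v(u)}{A(u)}du\le\sum_{t=q}^TV_p(t).$$
On the right side, the term $1-r/c$ contributes zero by (A.4).

Let $Z=\int_0^UA$. For each $r$,
$$\int_0^UA(u-r)\,du\le Z+r\bar a,\qquad\int_0^U\rho(u,r)\,du\le B_1(2+r)(Z+r\bar a).$$
Also $\int_0^U\ln(1+DA)\ge(D-D^2\bar a)Z$. So the last three terms of (A.7) contribute at least
$$\big[D(k_0-H)-D^2\bar ak_0-B_1(2k_0+k_1)\big]Z-C\ge-C,$$
by the choice of $D$ and $\bar a$.

The remaining term telescopes:
$$\int_0^U\big(z(u)-z(u-r)\big)du=\int_0^rz(U-s)\,ds-r\ln\frac1{A_0}.$$
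Define $w(s)=(K^*)^{-1}\int_s^\infty h(r)e^{r/c}dr$. By (A.4), $w$ is a probability density, and it has a finite mean. Since $\ln(1/A_0)\le\ln n+C$, we obtain

$$\sum_{t=q}^TV_p(t)\ge K^*\int_0^\infty w(s)z(U-s)\,ds-K^*\ln n-C. \tag{A.8}$$

*Step 3: the final error.* Let $u\uparrow U$ in (A.6). Fatou's lemma and $\rho(u,s)\le B_1(2+s)$ give
$$V_p(T)\ge\int_0^\infty h(s)A(U-s)e^{-B_1(2+s)}ds .$$
By Lemma A.1(i) and $1/c<2\mu$, we have $h(s)\ge C^{-1}w(s)e^{-s/c}$. Jensen's inequality for the density $w$ then yields
$$\ln V_p(T)\ge-\int_0^\infty w(s)z(U-s)\,ds-C.$$
Together with (A.8), this proves (A.3). ∎

**Proof of Theorem 3.1.** Fix $T\ge T_0$ so large that $a_T:=\beta T^{-\gamma}\le1/(2\ell)$, and put $R_t=\tau_t-\tau_T$. For $0<r\le R_t$, let $s=s_t(r)$ be the index with $\tau_t-\tau_{s+1}<r\le\tau_t-\tau_s$, and set $b_t(r)=s^\gamma a(s)\in[\alpha,\beta]$. Set $b_t(r)=\alpha$ for other $r$. By (A.1),

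$$t^\gamma V_T(t)=\int_0^{R_t}(t/s)^\gamma\,b_t(r)\,g(t,s+1)\,dr,\qquad0\le V(t)-V_T(t)\le Cg(t,T). \tag{A.9}$$

(i) We have
$$\ln(t/s)\le\sum_{j=s}^{t-1}\frac1j\le\alpha^{-1}s^{\gamma-1}(r+a(s)).$$
By (A.2), $g(t,s+1)\le Ch(r)e^{2\ell^2a_Tr}$. So for $T$ large enough, the integrand in (A.9) is at most $Ch(r)e^{\mu r}$, which is integrable.

For fixed $r$, $s_t(r)\to\infty$ as $t\to\infty$. Hence $t/s\to1$ and $g(t,s+1)\to h(r)$. Also $g(t,T)\le Ce^{-\mu R_t}=o(t^{-\gamma})$, because $R_t$ grows at least like $t^{1-\gamma}$. Dominated convergence gives
$$t^\gamma V(t)=\int_0^\infty b_t(r)h(r)\,dr+o(1),$$
which proves all of (i).

(ii) Now $\sum_{j>s}a(j)^2\le\beta^2/s$, so (A.2) gives $g(t,s+1)=h(r)e^{O(1/s)}$ and $g(t,T)=O(h(R_t))$. The interval of $r$ belonging to an index $j$ contributes exactly $1/j$ to $\int dv/b_t(v)$. Thus
$$y_t(r):=\int_0^r\frac{dv}{b_t(v)}=\ln(t/s)+O(1/s),$$
and
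$$tV_T(t)=\int_0^{R_t}h(r)b_t(r)e^{y_t(r)}\big(1+O(1/s)\big)dr .$$

Choose $\varepsilon\in(0,1]$ with $(1+\varepsilon)/\alpha<2\mu$. Since $y_t(r)\le r/\alpha$, we have $1/s\le s^{-\varepsilon}\le Ct^{-\varepsilon}e^{\varepsilon r/\alpha}$. Since $R_t\ge\alpha\ln(t/T)$, both $th(R_t)$ and $\int_{R_t}^\infty h(r)e^{r/\alpha}dr$ are $O(t^{-\varepsilon})$. Therefore

$$tV(t)=\mathcal K[b_t]+O(t^{-\varepsilon}). \tag{A.10}$$

This proves the two bounds.

It remains to attain them. By dominated convergence, $\mathcal K$ is continuous under almost everywhere convergence of profiles. So there are continuous profiles $b^{(k)}$ with $\mathcal K[b^{(2k)}]\to K_+$ and $\mathcal K[b^{(2k+1)}]\to K_-$.

Take $t_0=T$ and $a(s)=\alpha/\max\{s,1\}$ for $s<T$. Suppose that $a(s)$ has been fixed for $s<t_{k-1}$. For a trial value $t>t_{k-1}$, define backwards
$$a(s)=\frac1s\,b^{(k)}\big(a(s+1)+\dots+a(t-1)\big),\qquad s=t-1,\dots,t_{k-1}.$$
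As the trial value tends to infinity, $b_t(r)\to b^{(k)}(r)$ for each $r>0$. Choose $t_k$ to be a trial value with $|\mathcal K[b_{t_k}]-\mathcal K[b^{(k)}]|\le1/k$. The resulting sequence satisfies (A2), and by (A.10) it attains both bounds.

(iii) By (A.2), $g(t,s+1)=\Theta(h(\tau_t-\tau_s))$ uniformly in $T\le s<t$. We also have $\tau_t-\tau_s\ge\alpha\ln(t/s)$, and $h(r')\le Ch(r)$ for $r'\ge r$. Hence
$$V(t)\le C\sum_{s=T}^{t-1}s^{-2}(s/t)^{2\mu\alpha}\big(1+\ln(t/s)\big)^{2m-2},$$
where $g(t,T)$ has been absorbed in the term $s=T$. If $a(t)=\alpha/t$, then $\tau_t-\tau_s=\alpha\ln(t/s)+O(1)$, so the reverse inequality holds with another constant. The sum has the stated orders. ∎

**Proof of Theorem 3.2.** Here $h(r)=\sum_iq_ie^{-2\lambda_ir}$. For a profile $b$, put $y(r)=\int_0^rdv/b(v)$. We have $b\le\alpha+\beta-\alpha\beta/b$, with equality when $b\in\{\alpha,\beta\}$. Integration by parts gives

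$$\mathcal K[b]\le\alpha\beta h(0)+\int_0^\infty G(r)e^{y(r)}dr,\qquad G=(\alpha+\beta)h+\alpha\beta h', \tag{A.11}$$

with equality for profiles taking only the values $\alpha$ and $\beta$.

With $\theta=1/\alpha+1/\beta$, the function
$$e^{\theta r}G(r)=\alpha\beta\sum_iq_i(\theta-2\lambda_i)e^{(\theta-2\lambda_i)r}$$
is nondecreasing. So for some $r_0\in[0,\infty]$, we have $G\le0$ on $(0,r_0)$ and $G\ge0$ on $(r_0,\infty)$.

Let $b_\rho$ equal $\beta$ on $[0,\rho)$ and $\alpha$ afterwards, and let $y_\rho$ correspond to it. If $r_0<\infty$, choose $\rho\in[0,r_0]$ with $y_\rho(r_0)=y(r_0)$. If $r_0=\infty$, take $\rho=\infty$. Since $1/\beta\le y'\le1/\alpha$, we have $y_\rho\le y$ before $r_0$ and $y_\rho\ge y$ after $r_0$. Thus (A.11) gives $\mathcal K[b]\le\mathcal K[b_\rho]$. Direct integration shows that $\mathcal K[b_\rho]$ is the sum in (4). ∎

**Proof of Theorem 3.3.** Fix $T$. Let $p$ be the least index in $[0,T]$ such that $a(t)\le\bar a$ for all $p\le t<T$. Either $p=0$ or $a(p-1)>\bar a$, so
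$$V(p)\ge\min\{\|\delta(0)\|^2,\ \bar a^2h(0)\}.$$
Let $v_1$ be $\kappa$ times this minimum. By Lemma A.1(iii), $V(t)\ge v_1$ whenever $p\le t\le T$ and $\tau_t-\tau_p\le2$.

If $\tau_T-\tau_p<1$, then $V(T)\ge v_1$ and (5) holds. Otherwise, take $q$ as in Lemma A.2 and put $n=q-p$. Since $V\ge V_p$,
$$\sum_{t=0}^TV(t)\ge v_1n-K^*\ln n+K^*\ln\frac1{V(T)}-C.$$
The quantity $v_1n-K^*\ln n$ is bounded below, which proves (5).

Next let $S_T=\sum_{t=0}^TV(t)$ and $S_{-1}=0$. By (5), $V(T)e^{S_T/K^*}\ge e^{-C/K^*}$. Using $1-e^{-x}\ge\frac12\min\{1,x\}$, we get
$$e^{S_T/K^*}-e^{S_{T-1}/K^*}\ge\tfrac12e^{S_T/K^*}\min\Big\{1,\frac{V(T)}{K^*}\Big\}\ge\tfrac12\min\Big\{1,\frac{e^{-C/K^*}}{K^*}\Big\}.$$
Summing over $T$ gives (6).

The expansion for $a(t)=c^*/t$ is (A.10) with $\alpha=\beta=c^*$. Together with (6), it gives (7). ∎

**Proof of Theorem 3.4.** We use three classical inequalities [15]. Let $S_j$, $j\le n$, be the partial sums of independent centered variables $Y_j$. Put $\sigma^2=ES_n^2$ and $\Gamma=\sum_jE|Y_j|^3$, and let $\zeta$ be standard normal. Then:

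- (Rosenthal) $E|S_n|^3\le C(\sigma^3+\Gamma)$.
- (Berry–Esseen) $\sup_x|\mathbb P(S_n\le x\sigma)-\mathbb P(\zeta\le x)|\le C\Gamma/\sigma^3$.
- (Lévy) $\mathbb P(\max_j|S_j|\ge x+\sqrt2\sigma)\le2\,\mathbb P(|S_n|\ge x)$.

We apply them to $Y_s=f_s^T\xi(s)$ with deterministic vectors $f_s$. By (A3b) and $Q\succ0$,

$$\Gamma\le C\sigma^2\max_s\|f_s\|\le C\sigma^3. \tag{A.12}$$

We also use the conditional Borel–Cantelli lemma [16]. Let $\mathcal F_t=\sigma(W(s),s<t)$ and let $p_k$ be increasing. If $E_k\in\mathcal F_{p_{k+1}}$ and $\sum_k\mathbb P(E_k\mid\mathcal F_{p_k})=\infty$ a.s., then infinitely many $E_k$ occur a.s.

*Step 1: sequences with large variance.* Suppose that for every $p$ there is $t>p$ with $V_p(t)\ge(\ln t)/t$. Choose increasing $p_k$ with $V_{p_k}(p_{k+1})\ge(\ln p_{k+1})/p_{k+1}$.

Given $\mathcal F_{p_k}$, some fixed coordinate $Y$ of $\eta(p_{k+1})$ has variance at least $(\ln p_{k+1})/(Np_{k+1})$. Under this conditional law, Rosenthal's inequality and (A.12) give $E|Y|^3\le C(EY^2)^{3/2}$, whatever the mean of $Y$. Hölder's inequality then bounds $\mathbb P(Y^2\ge EY^2/2)$ below by a positive constant.

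So $\|\eta(t)\|^2\ge(\ln t)/(2Nt)$ infinitely often a.s., and the left side of (8) is infinite.

*Step 2: the remaining sequences.* We may now assume that for some $p_0$,

$$V_{p_0}(t)<(\ln t)/t\quad\text{for all }t>p_0. \tag{A.13}$$

Since $a(t)^2h(0)\le V_{p_0}(t+1)$, the step sizes tend to zero. Increasing $p_0$ preserves (A.13), so assume $a(t)\le\bar a$ for $t\ge p_0$.

We have $\tau_t\to\infty$, since otherwise Lemma A.1(ii) would keep $V_{p_0}(t)$ away from zero. Apply Lemma A.1(iii) to a window that ends at $t$ and has $\tau$-length in $[1,2]$. This gives $V_{p_0}(t)\ge\kappa h(0)/t$ for large $t$.

Let $p'=\lceil p(\ln p)^2\rceil$. By (A.13), $V_{p_0}(p')=o(1/p)$. So Lemma A.1(iii) forces

$$\tau_{p'}-\tau_p>2\quad\text{for large }p. \tag{A.14}$$

Fix $\nu>2$ and let $T=\lceil p(\ln p)^\nu\rceil$. Split $[p,T)$ into windows of $\tau$-length in $[1,2]$, and at most one shorter window. By Lemma A.1(iii) and (A.13), $\sum a(s)^2\le C(\ln p)/p$ on each window.

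By the Cauchy–Schwarz inequality, each full window contains at least $p/(C\ln p)$ indices. Hence there are $O((\ln p)^{\nu+1})$ windows, and
$$\sum_{s=p}^{T-1}a(s)^2\le C(\ln p)^{\nu+2}/p .$$

Call $s\in[p,T)$ *small* if $a(s)\le p^{-2/3}$, and *large* otherwise. Then

$$\sum_{s\text{ large}}a(s)\le p^{2/3}\sum_{s=p}^{T-1}a(s)^2\to0\quad\text{as }p\to\infty. \tag{A.15}$$

*Step 3: each block contains a time of large variance.* Fix $0<\Lambda<\Lambda^*$. The function $\operatorname{tr}(MP(c))$ is continuous, convex in $c$ and linear in $M$. Let $M$ range over the compact convex set of positive semidefinite matrices of trace one. The minimax theorem [17] gives
$$\max_M\inf_c\operatorname{tr}(MP(c))=\inf_c\max_M\operatorname{tr}(MP(c))=\Lambda^*.$$
Mixing a maximizer with $I/(N-1)$, we obtain $M\succ0$ with $\operatorname{tr}M=1$ and $K_M:=\min_c\operatorname{tr}(MP(c))>\Lambda$. Choose $\nu$ in Step 2 so that $K_M(\nu-2)>\Lambda\nu$.

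Replace the large steps in $[p,T)$ by zero. Let $\tilde V_p(t)$ be the quantity $V_p(t)$ for the $M$-weighted system with these modified steps. By (A.14) and (A.15), Lemma A.2 applies to it for large $p$, with $q\le p'$.

If $\tilde V_p(t)\le\Lambda/t$ for all $t\in(p,T]$, then (A.3) gives
$$\Lambda\ln\frac Tp\ge K_M\ln\frac T{\Lambda p'}-C.$$
The left side is $\Lambda\nu\ln\ln p+O(1)$, and the right side is $K_M(\nu-2)\ln\ln p+O(1)$. This is impossible for large $p$. So there is a deterministic $t\in(p,T]$ with $\tilde V_p(t)>\Lambda/t$.

For this $t$, return to the original steps and put
$$\Sigma=\sum_{s<t,\ s\text{ small}}a(s)^2\,\Phi(t,s+1)Q\Phi(t,s+1)^T .$$
By (A.15), the original and modified transition matrices differ by a factor $I+o(1)$, uniformly on the block. Therefore
$$\lambda_{\max}(\Sigma)\ge\operatorname{tr}(M\Sigma)\ge(1-o(1))\Lambda/t .$$

*Step 4: the lower bound.* Let $e$ be a unit top eigenvector of $\Sigma$. Condition on $\mathcal F_p$ and on the noises at the large steps. Then $e^T\eta(t)$ is a constant plus a sum of independent centered terms, with variance $\lambda_{\max}(\Sigma)$.

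The matrices $\Phi$ are uniformly bounded on the block by (A.2), so the coefficient vectors have norm $O(p^{-2/3})$. By (A.12), the Berry–Esseen error is $O(p^{-2/3}T^{1/2})=O(p^{-1/7})$.

Fix $\theta\in(0,1)$. Using the tail on the side of the constant and then averaging over the noises at the large steps, we obtain
$$\mathbb P\Big(\|\eta(t)\|^2\ge\frac{2\theta\Lambda\ln\ln t}t\ \Big|\ \mathcal F_p\Big)\ge\mathbb P\Big(\zeta\ge\sqrt{(2\theta+o(1))\ln\ln T}\Big)-O(p^{-1/7})=(\ln T)^{-\theta+o(1)} .$$

Apply this to the consecutive blocks $p_{k+1}=\lceil p_k(\ln p_k)^\nu\rceil$, with $p_1$ large. Since $\ln p_k=O(k\ln k)$, the lower bounds have a divergent sum. Hence the left side of (8) is at least $\theta\Lambda$ a.s. Letting $\theta\uparrow1$ and $\Lambda\uparrow\Lambda^*$ along sequences proves (8).

*Step 5: the upper bound.* Let $a(t)=c/t$ with $c=c^\circ$. By Lemma A.1, for some $\varepsilon_0\in(0,1]$,
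$$\|\Phi(t,s)\|\le C\big((s+1)/t\big)^{(1+\varepsilon_0)/2},\qquad0\le s\le t .$$
So $\|E\eta(t)\|$ and $\max_{s<t}a(s)\|\Phi(t,s+1)\|$ are both $O(t^{-(1+\varepsilon_0)/2})$. Applying (A.10) to every $M$-weighted system gives $t\operatorname{Cov}(\eta(t))\to P(c)\succ0$.

Put $\bar\eta=\eta-E\eta$. Fix $\epsilon\in(0,1)$ and let $t_k=\lceil e^{\epsilon k}\rceil$. For a unit vector $e$, the variables $e^T\Phi(t_k,t)\bar\eta(t)$, $t\le t_k$, are partial sums of independent centered terms. Their final variance $\sigma_k^2$ is of order $1/t_k$, and it is at most $(\Lambda^*+o(1))/t_k$.

Take $x_k^2=2(1+\epsilon)\Lambda^*(\ln k)/t_k$. The Lévy and Berry–Esseen inequalities give
$$\mathbb P\Big(\max_{t\le t_k}|e^T\Phi(t_k,t)\bar\eta(t)|\ge x_k+\sqrt2\sigma_k\Big)\le4k^{-1-\epsilon+o(1)}+Ct_k^{-\varepsilon_0/2},$$
which is summable in $k$.

Apply the Borel–Cantelli lemma to each $e$ in a finite $\epsilon$-net of the unit sphere. For $t_{k-1}\le t\le t_k$ we have $\|\Phi(t_k,t)^{-1}\|\le e^{2\ell c\epsilon+o(1)}$ and $\ln\ln t\sim\ln k$. Hence
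$$\limsup_{t\to\infty}\frac{t\|\eta(t)\|^2}{2\ln\ln t}\le\frac{(1+\epsilon)e^{4\ell c\epsilon}}{(1-\epsilon)^2}\,\Lambda^*\quad a.s.$$
Letting $\epsilon\downarrow0$ along a sequence completes the proof. ∎
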